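\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3.2cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Convergence of Adaptive Exponential Integration]{A Short Convergence
Proof for Adaptive Exponential Integration in Black-Box Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Natural-gradient variational inference is sensitive to its time step when the
initial covariance is far from that of the target. Che, Chen, Huang, Mao, and
Wang addressed this with an adaptive exponential integrator. They proved that,
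for Gaussian targets, its iteration count is logarithmic in the accuracy and in
the initial data, and does not depend on the dimension. Their proof follows the
iteration through five phases. We prove the same theorem, under the same
hypotheses and with explicit constants, from two inequalities that hold at every
step. The first bounds the length of the covariance trajectory by the logarithm
of a condition number. The second shows that this length controls the total loss
against a fixed exponential rate. We also give short proofs of the accompanying
theorems on Monte Carlo noise and on well-separated Gaussian mixtures.
\end{abstract}

\maketitle

\section{Introduction}
In Bayesian computation the posterior is usually available only in the form
$\pi(\theta)\propto e^{-\Phi_R(\theta)}$, $\theta\in\R^{N_\theta}$. Variational
inference replaces $\pi$ by a Gaussian or a Gaussian mixture $\rho$ that makes
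$\mathrm{KL}[\rho\Vert\pi]$ small, and the natural gradient flow is an
affine-invariant way to search for $\rho$. A useful discretization of this flow
has to keep covariances positive definite and recover quickly from a badly
scaled start.

Che, Chen, Huang, Mao, and Wang \cite{che2026} achieve both by updating the
covariance with a matrix exponential and capping the spectral norm of the
exponent. Their main guarantee \cite[Theorem 1]{che2026} concerns Gaussian
targets. If $v_0$ and $\Sigma_0$ are the initial mean and covariance in
coordinates where the target is $\N(0,I)$, accuracy $\epsilon$ is reached after
\[
\mathcal{O}\Bigl(|\log\lambda_{\min}(\Sigma_0)|+|\log\lambda_{\max}(\Sigma_0)|
+\log_+\|v_0\|_2+\log\frac1\epsilon\Bigr)
\]
iterations, where $\log_+x=\log\max\{x,1\}$. The difficulty is that all
eigenvalues share one time step, which may be arbitrarily small at first, and
that they can overshoot $1$ and change order. The proof in \cite{che2026}
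therefore runs through a warm-up phase and a convergence phase for the large
eigenvalues, two such phases for the small ones, and a fifth phase for the mean.
Each phase has its own rate and duration. We show that no division into phases
is needed.

\subsection{Contributions}
\begin{enumerate}
\item We prove \cite[Theorem 1]{che2026} on its whole parameter range from the
bound
\[
\sum_{n\ge0}\Delta t_n\|\Sigma_n-I\|_2\le
4\log\frac{\max\{1,\lambda_{\max}(\Sigma_0)\}}{\min\{1,\lambda_{\min}(\Sigma_0)\}},
\]
which comes from one elementary integral. The mean and the covariance are then
handled by a common contraction factor. The complete argument is in
Appendix~\ref{app:1} and uses only one-variable calculus and the spectral
theorem.

\item We recover the other three convergence theorems of \cite{che2026}. In the
noisy setting, a one-line inequality for the time step replaces the tail bounds
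and the probability estimates for shortened steps. As a result, second moments
of the noise suffice, and the assumed bound on the iterates may be random.
\end{enumerate}

\subsection{Preliminaries and literature review}

\subsubsection{Gaussian natural gradient methods}
Exponential convergence of the continuous flow is studied in \cite{chen2023}.
Covariance updates by a matrix exponential appear in natural evolution
strategies \cite{glasmachers2010}. For strongly log-concave targets, Kumar et
al.\ \cite{kumar2025} analyze a Cholesky discretization under bounds on the
iterates, and Lai and Chen \cite{lai2026} analyze the exponential update with a
constant step. For the adaptive scheme, the only earlier proof we know is the
one in \cite{che2026}. From that paper we keep the reduction to a scalar map and
the use of the mean value theorem. For the three further theorems we also keep
its Lyapunov functions, its block-diagonal treatment of mixtures, and its
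pairwise weight ratios.

\subsubsection{Condition numbers and path length}
The closest precedent for our potential is due to Akimoto
\cite[Theorem 4]{akimoto2012}. He uses a condition number to measure the
progress of a natural gradient method with spectrally normalized steps on a
quadratic objective. His eigenvalue map is $x\mapsto x(1-\eta x)$, and his step
restriction keeps the eigenvalues in order. Here the order is not kept, so we
adjoin the fixed point $1$ to the spectrum and estimate a total variation.
Bounding the length of a trajectory by the decrease of a potential is a familiar
device in optimization; see, for example, \cite{absil2005}.

\subsubsection{Stochastic approximation}
As in \cite{che2026}, almost-sure convergence is deduced from the
Robbins--Siegmund theorem \cite{robbins1971}. Mai and Johansson \cite{mai2021}
apply the same theorem to clipped stochastic gradient descent.

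\subsection{Organization}
Section~\ref{sec:scheme} recalls the scheme. Section~\ref{sec:theory} states the
four theorems, numbered as in \cite{che2026}, and Section~\ref{sec:conclusions}
concludes. Appendix~\ref{app} contains the proofs.

\section{The adaptive exponential scheme}\label{sec:scheme}

\subsection{Mean and covariance updates}
Let the current approximation be $\rho_n=\N(m_n,C_n)$ with $C_n=L_nL_n^T$, and
put $f_n(\theta)=(\log\rho_n+\Phi_R)(m_n+L_n\theta)$. For $\theta\sim\N(0,I)$
define
\[
E_n=\E\bigl[\theta\theta^T(f_n-\E f_n)\bigr],\qquad
g_n=\E\bigl[\theta(f_n-\E f_n)\bigr].
\]
Given estimates $\widehat E_n=E_n-\Omega_n$ and $\widehat g_n=g_n+u_n$, with
$\Omega_n$ symmetric, the scheme of \cite{che2026} sets
$m_{n+1}=m_n-\Delta t_nL_n\widehat g_n$ and
$C_{n+1}=L_ne^{-\Delta t_n\widehat E_n}L_n^T$, where
\begin{equation}\label{eq:dt}
\Delta t_n=\min\bigl\{\gamma_n,\ \beta/\|\widehat E_n\|_2\bigr\},\qquad
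\gamma_n=\tau\,\eta(t_n),\qquad t_n=\sum_{j<n}\Delta t_j .
\end{equation}
Here $\tau=\Delta t_{\max}>0$ is the maximal step, $\beta>0$ is the stability
parameter, $\eta\ge0$ is the scheduler, and $\beta/0=\infty$.

For a target $\N(m_\star,C_\star)$, put
\[
\LL_n=C_\star^{-1/2}L_n,\qquad \Sigma_n=\LL_n\LL_n^T,\qquad
v_n=C_\star^{-1/2}(m_n-m_\star).
\]
Then $f_n$ equals $\frac12\|\LL_n\theta+v_n\|_2^2-\frac12\|\theta\|_2^2$ up to a
constant, and Gaussian integration by parts gives
\begin{equation}\label{eq:f}
E_n=\LL_n^T\LL_n-I,\qquad g_n=\LL_n^Tv_n,\qquad
f_n(\theta)=\tfrac12\theta^TE_n\theta+g_n^T\theta+\mathrm{const}.
\end{equation}
The updates read
\begin{equation}\label{eq:noisy}
v_{n+1}=v_n-\Delta t_n\LL_n\widehat g_n,\qquad
\Sigma_{n+1}=\LL_ne^{-\Delta t_n\widehat E_n}\LL_n^T .
\end{equation}
Initial covariances are always taken symmetric positive definite, and
\eqref{eq:noisy} preserves this property. The divergence
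$\mathrm{KL}[\rho_n\Vert\pi]$ equals $D(\Sigma_n,v_n)$, where
\[
D(\Sigma,v)=\tfrac12\bigl(\tr(\Sigma-I)-\log\det\Sigma+\|v\|_2^2\bigr).
\]
Since $0\le x-1-\log x\le(x-1)^2/x$ for $x>0$,
\begin{equation}\label{eq:D}
0\le D(\Sigma,v)\le
\frac{\|\Sigma-I\|_F^2}{2\lambda_{\min}(\Sigma)}+\frac{\|v\|_2^2}{2}.
\end{equation}

\subsection{Weight updates}\label{ssec:weights}
For a target $\sum_{k=1}^Kw_{\star,k}\N(m_{\star,k},C_{\star,k})$, the
well-separated model of \cite{che2026} matches each variational component to one
target component and discards all overlaps. Each pair $(\Sigma_{n,k},v_{n,k})$,
normalized by its own target component, then follows \eqref{eq:noisy}. The
common time step is \eqref{eq:dt} with $\max_k\|\widehat E_{n,k}\|_2$ in place
of $\|\widehat E_n\|_2$. The weight ratios $r_{n,k}=w_{n,k}/w_{\star,k}>0$ obey
\begin{equation}\label{eq:weights}
\log r_{n+1,k}=\log r_{n,k}-\Delta t_n\bigl(\log r_{n,k}+D_{n,k}-s_{n,k}\bigr)+c_n,
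\end{equation}
where $D_{n,k}=D(\Sigma_{n,k},v_{n,k})$, the term $s_{n,k}$ is the sampling
error, and $c_n$ makes the weights sum to one. As $\sum_kw_{\star,k}r_{n,k}=1$,
we have $\min_kr_{n,k}\le1\le\max_kr_{n,k}$, and so
\begin{equation}\label{eq:Q}
\max_k|\log r_{n,k}|\le Q_n:=\max_{j,k}\log\frac{r_{n,k}}{r_{n,j}} .
\end{equation}

\section{Convergence study}\label{sec:theory}

\subsection{Gaussian case}
Suppose first that there is no noise and $\eta\equiv1$. Because
$\LL_n(\LL_n^T\LL_n)^j\LL_n^T=\Sigma_n^{j+1}$ for all $j\ge0$, and
$\LL_n^T\LL_n$ has the same eigenvalues as $\Sigma_n$, the scheme reduces to
\begin{equation}\label{eq:exact}
\begin{gathered}
v_{n+1}=(I-\Delta t_n\Sigma_n)v_n,\qquad \Sigma_{n+1}=h_n(\Sigma_n),\\
h_n(x)=xe^{\Delta t_n(1-x)},\qquad
\Delta t_n=\min\bigl\{\tau,\ \beta/\|\Sigma_n-I\|_2\bigr\}.
\end{gathered}
\end{equation}
The following is \cite[Theorem 1]{che2026} with explicit constants. It is proved
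in Appendix~\ref{app:1}.

\begin{theorem}\label{thm:1}
Let $\tau,\beta\in(0,1]$, let $\Sigma_0$ be symmetric positive definite, and set
\[
\kappa=\frac{\max\{1,\lambda_{\max}(\Sigma_0)\}}{\min\{1,\lambda_{\min}(\Sigma_0)\}},
\qquad p=8+\frac{4\tau}{\beta}.
\]
For every $n\ge0$, the iterates \eqref{eq:exact} satisfy
\begin{equation}\label{eq:main}
\|\Sigma_n-I\|_2\le\kappa^pe^{-\tau n}\|\Sigma_0-I\|_2,\qquad
\|v_n\|_2\le\kappa^pe^{-\tau n}\|v_0\|_2 .
\end{equation}
In particular, for $0<\epsilon<1$, we have $\|\Sigma_n-I\|_2\le\epsilon$ and
$\|v_n\|_2\le\epsilon$ whenever
\begin{equation}\label{eq:N}
\tau n\ge(p+1)\bigl(|\log\lambda_{\min}(\Sigma_0)|+|\log\lambda_{\max}(\Sigma_0)|\bigr)
+\log_+\|v_0\|_2+\log\frac1\epsilon .
\end{equation}
\end{theorem}

\begin{remark}
The proof is organized around
\[
\ell_n=\Delta t_n\|\Sigma_n-I\|_2=\|\log\Sigma_{n+1}-\log\Sigma_n\|_2,
\]
the length of the $n$-th step on the logarithmic scale. A step can fail to
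contract by $e^{-\tau}$ because it has been shortened or because
$\Sigma_n\ne I$. Either loss is at most a constant times $\ell_n$ in the
exponent, and $\sum_n\ell_n\le4\log\kappa$. A shortened step has $\ell_n=\beta$,
so the warm-up described in \cite{che2026} reappears as a consequence: at most
$4\beta^{-1}\log\kappa$ steps have $\Delta t_n<\tau$.
\end{remark}

We now allow noise. Let $\F_n$ describe the history before the $n$-th samples
are drawn, so that the current iterate, its square root $\LL_n$, and $\gamma_n$
are $\F_n$-measurable.

\begin{assumption}\label{ass}
Almost surely, the following hold for $n\ge1$.
\begin{enumerate}
\item The sequences $\|\Sigma_n\|_2$ and $\|v_n\|_2$ are bounded.
\item Conditionally on $\F_n$, the errors $\Omega_n$ and $u_n$ have mean zero,
and their conditional second moments form bounded sequences.
\end{enumerate}
The bounds may depend on the sample path.
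\end{assumption}

The next result is proved in Appendix~\ref{app:2}.

\begin{theorem}\label{thm:2}
Suppose that Assumption~\ref{ass} holds, $\sum_n\eta(t_n)=\infty$, and
$\sum_n\eta(t_n)^2<\infty$. Then the iterates \eqref{eq:noisy} with steps
\eqref{eq:dt} satisfy $\Sigma_n\to I$ and $v_n\to0$ almost surely.
\end{theorem}

\begin{remark}\label{rem:MC}
Theorem~\ref{thm:2} contains \cite[Theorem 2]{che2026}, which assumes a
deterministic bound on the iterates and Monte Carlo errors of mean zero. Only
the second moments need checking. The constant in \eqref{eq:f} cancels from the
errors. Each entry of an error is thus a polynomial of bounded degree in a fixed
number of fresh standard normal samples, with coefficients linear in
$(E_n,g_n)$. Its conditional second moment is at most a constant times
$\|E_n\|_F^2+\|g_n\|_2^2$, which is bounded when the iterates are. The same
argument covers the errors $s_{n,k}$ in \eqref{eq:weights}.
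\end{remark}

\subsection{Well-separated Gaussian mixture case}
As in \cite{che2026}, the next two theorems concern the decoupled model of
Section~\ref{ssec:weights}. They contain Theorems 3 and 4 of that paper, and are
proved in Appendices~\ref{app:3} and~\ref{app:4}.

\begin{theorem}\label{thm:3}
Consider the model without noise, with $\eta\equiv1$ and $\tau,\beta\in(0,1]$.
Let $\underline\lambda_0$ and $\overline\lambda_0$ be the smallest and largest
eigenvalues among all $\Sigma_{0,k}$, and put $V_0=\max_k\|v_{0,k}\|_2$ and
$R_0=\max_k|\log r_{0,k}|$. For $0<\epsilon<1/2$ there is
\[
N=\mathcal{O}\Bigl(|\log\underline\lambda_0|+|\log\overline\lambda_0|
+\log_+V_0+\log(1+R_0)+\log N_\theta+\log\frac1\epsilon\Bigr)
\]
such that $\|\Sigma_{n,k}-I\|_2$, $\|v_{n,k}\|_2$, and $|\log r_{n,k}|$ are at
most $\epsilon$ for all $k$ and all $n\ge N$. The implied constant is a function
of $\tau$ and $\beta$ alone.
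\end{theorem}

\begin{theorem}\label{thm:4}
Suppose that each component satisfies Assumption~\ref{ass}, with
$|\log r_{n,k}|$ included in part (1) and $s_{n,k}$ in part (2). If
$\sum_n\eta(t_n)=\infty$ and $\sum_n\eta(t_n)^2<\infty$, then almost surely
$\Sigma_{n,k}\to I$, $v_{n,k}\to0$, and $\log r_{n,k}\to0$ for all $k$.
\end{theorem}

\section{Conclusions}\label{sec:conclusions}
For a Gaussian target, the covariance under the noise-free scheme travels a
logarithmic distance of at most $4\log\kappa$. This one fact accounts for the
short warm-up, the exponential rate, and the absence of the dimension from the
iteration count. Its proof uses that $\Sigma_{n+1}$ is a function of $\Sigma_n$.
It would be interesting to find a comparable length bound for non-Gaussian
targets, where successive covariances need not commute.

\appendix
\section{Proofs of the Convergence Theorems}\label{app}

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:1}
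\begin{proof}
Let $[a_n,b_n]$ be the smallest interval containing $1$ and the spectrum of
$\Sigma_n$, so that $b_0/a_0=\kappa$. Put $\ell_n=\Delta t_n\|\Sigma_n-I\|_2$.
Within one step we write $a,b,\delta$ for $a_n,b_n,\Delta t_n$.

\textbf{Step 1. The trajectory has finite length.}
Since $h_n(1)=1$, both $a_{n+1}$ and $b_{n+1}$ are values of $h_n$ on $[a,b]$.
Hence $\log(b_{n+1}/a_{n+1})$ is at most the total variation of $\log h_n$ on
$[a,b]$. For every real $z$ we have $|1-z|\le1-z+z^2/2$, because $z^2\ge0$ and
$(z-2)^2\ge0$. Therefore
\begin{equation}\label{eq:key}
\begin{split}
\log\frac{b_{n+1}}{a_{n+1}}
&\le\int_a^b\frac{|1-\delta x|}{x}\,\dd x
\le\int_a^b\Bigl(\frac1x-\delta+\frac{\delta^2x}{2}\Bigr)\dd x\\
&=\log\frac ba-\delta(b-a)\Bigl(1-\frac{\delta(a+b)}4\Bigr)
\le\log\frac{b_n}{a_n}-\frac{\ell_n}4 .
\end{split}
\end{equation}
The last inequality uses $\delta(b-a)\ge\ell_n$ and
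$\delta(a+b)\le2\delta+\delta(b-1)\le2\tau+\beta\le3$. Summing over $n$, and
using $b_n\ge a_n$, gives
\begin{equation}\label{eq:length}
\sum_{n\ge0}\ell_n\le4\log\kappa .
\end{equation}

\textbf{Step 2. The length controls both errors.}
For $x\in[a,b]$ we have $\delta|1-x|\le\ell_n$. As $\delta\le1$, it follows that
\[
|1-\delta x|\le1-\delta+\ell_n\le e^{\ell_n-\delta},\qquad
|h_n'(x)|=|1-\delta x|\,e^{\delta(1-x)}\le e^{2\ell_n-\delta},
\]
and the mean value theorem gives $|h_n(x)-1|\le e^{2\ell_n-\delta}|x-1|$. So the
$n$-th step multiplies each of $\|v_n\|_2$ and $\|\Sigma_n-I\|_2$ by at most
$e^{2\ell_n-\Delta t_n}$. Either $\Delta t_n=\tau$ or $\ell_n=\beta$, and hence
\begin{equation}\label{eq:clock}
\Delta t_n\ge\tau-(\tau/\beta)\ell_n .
\end{equation}
By \eqref{eq:clock} and \eqref{eq:length}, the product of the first $n$ factors
is at most
\[
\exp\Bigl(-\tau n+(2+\tau/\beta)\sum_{j<n}\ell_j\Bigr)\le\kappa^pe^{-\tau n}.
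\]
This proves \eqref{eq:main}. Condition \eqref{eq:N} then suffices because
$\|\Sigma_0-I\|_2\le\kappa$ and
$\log\kappa\le|\log\lambda_{\min}(\Sigma_0)|+|\log\lambda_{\max}(\Sigma_0)|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}\label{app:2}
We use the Robbins--Siegmund theorem \cite[Theorem 1]{robbins1971} in the
following form. \emph{Let $Z_n,\xi_n,\zeta_n$ be nonnegative $\F_n$-measurable
random variables with $\E[Z_{n+1}\mid\F_n]\le Z_n-\zeta_n+\xi_n$. If
$\sum_n\xi_n<\infty$ almost surely, then almost surely $Z_n$ has a finite limit
and $\sum_n\zeta_n<\infty$.}

\begin{proof}
\textbf{Step 1. A descent inequality.}
If $\Delta t_n<\gamma_n$, then $\gamma_n\|\widehat E_n\|_2/\beta>1$. So on every
sample path
\begin{equation}\label{eq:clip}
0\le\gamma_n-\Delta t_n\le\gamma_n^2\|\widehat E_n\|_2/\beta .
\end{equation}
Write $D_n=D(\Sigma_n,v_n)$, $G_n=(E_n,g_n)$, and
$\widehat G_n=(\widehat E_n,\widehat g_n)$. Give such pairs the inner product
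$\langle(E,g),(E',g')\rangle=\frac12\tr(EE')+g^Tg'$, with norm $|\cdot|$. Since
$e^{-x}\le1-x+e^\beta x^2$ for $|x|\le\beta$, the update \eqref{eq:noisy} yields
\begin{align*}
\tr\Sigma_{n+1}&\le\tr\Sigma_n-\Delta t_n\tr(\LL_n^T\LL_n\widehat E_n)
+e^\beta\gamma_n^2\|\Sigma_n\|_2\|\widehat E_n\|_F^2,\\
-\log\det\Sigma_{n+1}&=-\log\det\Sigma_n+\Delta t_n\tr\widehat E_n,\\
\|v_{n+1}\|_2^2&\le\|v_n\|_2^2-2\Delta t_n\,g_n^T\widehat g_n
+\gamma_n^2\|\Sigma_n\|_2\|\widehat g_n\|_2^2 .
\end{align*}
Add these lines and divide by two. The first-order terms combine to
$-\Delta t_n\langle G_n,\widehat G_n\rangle$. By \eqref{eq:clip} and
$\|\widehat E_n\|_2\le2|\widehat G_n|$, we obtain
\[
D_{n+1}\le D_n-\gamma_n\langle G_n,\widehat G_n\rangle
+\gamma_n^2\bigl(2|G_n|/\beta+e^\beta\|\Sigma_n\|_2\bigr)|\widehat G_n|^2 .
\]

\textbf{Step 2. Almost-sure convergence.}
By Assumption~\ref{ass}, taking conditional expectations gives
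$\E[D_{n+1}\mid\F_n]\le D_n-\gamma_n|G_n|^2+\gamma_n^2M_n$, where $M_n\ge0$ is
$\F_n$-measurable and $\sup_nM_n<\infty$ almost surely. By the Robbins--Siegmund
theorem, almost surely $D_n$ converges and
\begin{equation}\label{eq:sum}
\sum_n\gamma_n|G_n|^2<\infty,\qquad\text{where}\quad
|G_n|^2=\tfrac12\|\Sigma_n-I\|_F^2+v_n^T\Sigma_nv_n .
\end{equation}
As $\sum_n\gamma_n=\infty$, we have $|G_n|\to0$ along a subsequence. Along it
$\Sigma_n\to I$, hence $v_n\to0$, hence $D_n\to0$. Thus the whole sequence $D_n$
tends to $0$. This forces $\Sigma_n\to I$ and $v_n\to0$, since $x-1-\log x$ is
bounded away from zero outside each neighborhood of $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:3}}\label{app:3}
\begin{proof}
\textbf{Step 1. Means and covariances.}
The matrix $\Sigma_n=\mathrm{Diag}(\Sigma_{n,1},\dots,\Sigma_{n,K})$, together
with any one vector $v_{n,k}$ padded by zeros, follows \eqref{eq:exact}. Take
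$\kappa$ and $p$ from Theorem~\ref{thm:1} for this matrix. Then
$\|\Sigma_{n,k}-I\|_2$ and $\|v_{n,k}\|_2$ are at most $Be^{-\tau n}$, where
$B=\kappa^{p+1}\max\{1,V_0\}$. Also
$\lambda_{\min}(\Sigma_n)\ge a_n/b_n\ge1/\kappa$ by \eqref{eq:key}. So
\eqref{eq:D} gives $0\le D_{n,k}\le Ae^{-2\tau n}$ with $A=N_\theta\kappa B^2$.

\textbf{Step 2. Weights.}
Subtracting two instances of \eqref{eq:weights} gives
$Q_{n+1}\le e^{-\Delta t_n}Q_n+\tau Ae^{-2\tau n}$. Multiply by $e^{t_{n+1}}$,
use $t_{n+1}\le\tau(n+1)$ in the last term, and sum:
\[
e^{t_n}Q_n\le Q_0+\tau A\sum_{j\ge0}e^{\tau-\tau j}
=Q_0+\frac{\tau e^{2\tau}}{e^\tau-1}A\le2R_0+e^2A .
\]
By \eqref{eq:clock} and \eqref{eq:length}, $e^{-t_n}\le\kappa^pe^{-\tau n}$. In
view of \eqref{eq:Q} and $A\ge B\ge1$, all three errors are at most
$e^2A(1+R_0)\kappa^pe^{-\tau n}$. Taking logarithms gives the stated $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:4}}\label{app:4}
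\begin{proof}
\textbf{Step 1. Means and covariances.}
Arrange the matrices of the $K$ components in diagonal blocks and concatenate
their vectors. The resulting system follows \eqref{eq:dt} and \eqref{eq:noisy}
and satisfies Assumption~\ref{ass}. By Theorem~\ref{thm:2}, almost surely
$\Sigma_{n,k}\to I$, $v_{n,k}\to0$, and $D_n=\sum_kD_{n,k}\to0$. Once
$\lambda_{\min}(\Sigma_n)\ge1/2$, inequality \eqref{eq:D} gives
$D_n\le2|G_n|^2$. Hence $\sum_n\gamma_nD_n<\infty$ almost surely, by
\eqref{eq:sum}.

\textbf{Step 2. Weights.}
Fix $j,k$ and let $z_n=\log(r_{n,k}/r_{n,j})$. By \eqref{eq:weights},
$z_{n+1}=z_n-\Delta t_n\widehat z_n$ with
$\widehat z_n=z_n+D_{n,k}-D_{n,j}-s_{n,k}+s_{n,j}$. Squaring and using
\eqref{eq:clip},
\[
z_{n+1}^2\le z_n^2-2\gamma_nz_n\widehat z_n
+\gamma_n^2\bigl(\widehat z_n^{\,2}+2|z_n\widehat z_n|\,\|\widehat E_n\|_2/\beta\bigr).
\]
The sequences $z_n$ and $D_n$ are almost surely bounded. By the moment
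assumptions and the Cauchy--Schwarz inequality, so is the conditional
expectation $M_n'$ of the last bracket. Since $|D_{n,k}-D_{n,j}|\le D_n$,
\[
\E[z_{n+1}^2\mid\F_n]\le z_n^2-2\gamma_nz_n^2+2\gamma_n|z_n|D_n+\gamma_n^2M_n',
\]
and the last two terms are almost surely summable. By the Robbins--Siegmund
theorem, almost surely $z_n^2$ converges and $\sum_n\gamma_nz_n^2<\infty$, so
$z_n\to0$. This holds for every pair $j,k$, and \eqref{eq:Q} completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{che2026}
B.~Che, Y.~Chen, D.~Z. Huang, X.~Mao, and W.~Wang.
Adaptive exponential integration for stable Gaussian mixture black-box
variational inference. arXiv:2601.14855, 2026.

\bibitem{chen2023}
Y.~Chen, D.~Z. Huang, J.~Huang, S.~Reich, and A.~M. Stuart.
Sampling via gradient flows in the space of probability measures.
arXiv:2310.03597, 2023.

\bibitem{glasmachers2010}
T.~Glasmachers, T.~Schaul, Y.~Sun, D.~Wierstra, and J.~Schmidhuber.
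Exponential natural evolution strategies. In \emph{Proceedings of GECCO}, 2010.

\bibitem{kumar2025}
N.~Kumar, T.~M\"ollenhoff, M.~E. Khan, and A.~Lucchi.
Optimization guarantees for square-root natural-gradient variational inference.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2507.07853.

\bibitem{lai2026}
Z.~Lai and Y.~Chen.
Affine invariant convergence of Fisher--Rao gradient flows and their
discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

\bibitem{akimoto2012}
Y.~Akimoto.
Analysis of a natural gradient algorithm on monotonic
convex-quadratic-composite functions. In \emph{Proceedings of GECCO}, 2012.
Corrected version: arXiv:1204.4141.

\bibitem{absil2005}
P.-A. Absil, R.~Mahony, and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{robbins1971}
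H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}, pages 233--257.
Academic Press, 1971.

\bibitem{mai2021}
V.~V. Mai and M.~Johansson.
Stability and convergence of stochastic gradient clipping: Beyond Lipschitz
continuity and smoothness. In \emph{Proceedings of ICML}, 2021.
arXiv:2102.06489.

\end{thebibliography}
\end{document}
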